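# Minimax Rates and Computational Limits of Domain Adaptation to Imbalanced Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $k$-sparse regression model for the minority subgroup of an unlabeled target population. Labeled source data are available under covariate shift, together with a majority subgroup whose model may or may not be similar. The existing guarantee for this problem requires several nuisance objects to be sparse. It also pays a detection error, as large as $n_0^{-1/4}$ for minority sample size $n_0$, to guard against negative transfer. For sub-Gaussian data with one correct $s$-sparse nuisance model, we construct an estimator whose rate has no detection error. It attains the minimax rate of the two-subgroup problem, adaptively in the sparsity of the model and of the subgroup contrast. We also show how the rate depends on computation. In dimension $q$, and with $\Delta=s\log(q)/n$, solving $q^{O(J)}$ convex programs reduces the nuisance error to $\min\{\Delta(1+k/J)^{1/2},\Delta^{1/2}\}$. A low-degree lower bound matches the resulting rate up to constants for every $J$. Under the planted biclique hypothesis, there are regimes in which no polynomial-time estimator is minimax.

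**Keywords:** covariate shift; double robustness; negative transfer; minimax rate; computational lower bound.

## 1 Introduction

### 1.1 Background

A risk model is often needed for a population in which outcomes have not been recorded. Labels come from another cohort, with a different covariate distribution. When the model is meant for a small subgroup, one would also like to borrow from a larger subgroup. Borrowing can do harm, and without target labels the harm is difficult to detect.

Zhou, Li, Wang, Cai and Liu (2026) formalized this problem and proposed the AIMS estimator. Let $q$ be the dimension of the risk model. Let $n_r$ and $s_\beta^{[r]}$ be the sample size and the model sparsity in the minority ($r=0$) and the majority ($r=1$). Their one-subgroup estimator has $\ell_2$ error of order

$$
\{s_\beta^{[r]}\log q\}^{1/2}(n_r^{-1/2}+\Delta_r^{\rm A}),\qquad \Delta_r^{\rm A}\gtrsim (s_{\rm nui}^{[r]}+s_\beta^{[r]})\log(q)/n_r .
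$$

Here $s_{\rm nui}^{[r]}$ is the largest sparsity among both nuisance models and all rows of an inverse Hessian. It must be $o\{(n_r/\log q)^{1/2}\}$.

Write ${\rm err}_{\rm Thr}$ and ${\rm err}_{\rm KTr}$ for the errors of their minority-only and transfer estimators. Their main theorem bounds the error of AIMS by

$$
({\rm err}_{\rm Thr}+{\rm DetectErr})\wedge{\rm err}_{\rm KTr},\qquad
{\rm DetectErr}=\{(n_0^{-1/2}+\Delta_0^{\rm A})({\rm err}_{\rm Thr}+{\rm err}_{\rm KTr})\}^{1/2}. \tag{1}
$$

The detection error is largest when transfer is harmful, and it can then be of order $n_0^{-1/4}$. No lower bound accompanies (1). We ask which of these costs are statistically necessary, which are computational, and which can be removed.

### 1.2 Related literature

For a scalar parameter, one sparse nuisance model is enough. Athey, Imbens and Wager (2018) need only a sparse outcome model, and Wang and Shah (2020) only a sparse propensity score. Liu, Wang and Wang (2023) need either one, without knowing which; see also Tan (2020) and Bradic, Wager and Zhu (2019). Our estimator of a single linear functional is a variant of the double calibration of Liu et al. Cai and Guo (2017) showed that an error of order $s\log(q)/n$ is unavoidable for one regression coefficient when the design distribution is unknown. We build on their mixture argument.

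For a sparse vector with missing outcomes, Chakrabortty et al. (2019) obtain the supervised rate when both nuisance models are correct. Foster and Syrgkanis (2023) bound the effect of nuisance errors for general orthogonal losses. Kramer, Kennedy and Opper (2026) give structure-agnostic minimax bounds for high-dimensional treatments. These works treat a single population.

Transfer with labeled target data is studied by Li, Cai and Li (2022), Tian and Feng (2023) and Cai, Li and Liu (2022). Chakraborty and Maity (2026) study its cost of adaptation. For our setting we know of no guarantee stronger than (1).

Our computational results use the low-degree method (Kunisky, Wein and Bandeira, 2019) and the Gaussianization of a planted graph due to Ma and Wu (2015). The hard instances are related to sparse canonical correlation analysis (Gao, Ma and Zhou, 2017). Ding et al. (2024) found a similar exchange between running time and signal strength in sparse principal component analysis.

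### 1.3 Our contribution

**Methodological contributions.** The estimator has three parts.

1. *Directional calibration* (Algorithm 1) estimates any one projection of the target moment $\mathbb E_{\mathcal T}[XY]$. It needs no inverse Hessian and no sparsity in the misspecified nuisance model.
2. *Comparison of two fits* (Algorithm 2) calibrates in the direction of their difference.
3. *Transfer with a computational budget $J$* (Algorithm 3) calibrates jointly along $J$-sparse directions and fits penalized regressions, with and without a majority offset.

**Theoretical contributions.** Theorem 3 gives the better of the minority-only and transfer rates, with no detection term. It allows nuisance sparsity up to order $n_r/\log q$, and it improves (1) already in polynomial time. Theorem 4 gives the matching minimax lower bound, and a matching low-degree bound for every budget $J$. Theorem 5 gives a conditional lower bound for all polynomial-time estimators.

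**Practical relevance.** Majority data can matter for a purely computational reason. In some regimes they leave the minimax rate unchanged, but make it attainable in polynomial time (Remark 2).

## 2 Formulation of the Problem

For each $r\in\{0,1\}$ we observe $n_{\mathcal S,r}$ i.i.d. copies of $(Z,Y)$ from the source and $n_{\mathcal T,r}$ i.i.d. copies of $Z$ from the target. The four samples are independent. The vector $Z=(X,W)$ consists of risk factors $X\in\mathbb R^q$, with $X_1=1$, and auxiliary covariates $W\in\mathbb R^p$. Within a subgroup, source and target share the conditional law of $Y$ given $Z$. We drop $r$ when discussing one subgroup.

The nuisance functions are $m^*(Z)=\mathbb E[Y\mid Z]$ and the target-to-source density ratio $h^*(Z)$. Their working models are $b(\Phi^\top\gamma)$ and $\exp(\Phi^\top\alpha)$, for a known link $b$ and known features $\Phi=\phi(Z)\in\mathbb R^d$.

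For a known link $g$, the parameter $\bar\beta$ solves $\mathbb E_{\mathcal T}[X\{Y-g(X^\top\beta)\}]=0$. Let $G$ and $B$ be antiderivatives of $g$ and $b$. Then $\bar\beta$ minimizes

$$
\mathcal R(\beta)=\mathbb E_{\mathcal T}G(X^\top\beta)-\vartheta^\top\beta,\qquad \vartheta=\mathbb E_{\mathcal T}[XY].
$$

The missing labels enter only through $\vartheta$. Put $\delta=\bar\beta^{[0]}-\bar\beta^{[1]}$. As in Zhou et al., we consider

$$
\|\bar\beta^{[0]}\|_0\le k,\qquad \sum_{j}|\delta_j|^\nu\le R, \tag{2}
$$

where $1\le k\le q$ and $\nu\in[0,1]$. For $\nu=0$, the sum counts nonzero entries and $R$ is an integer.

The method uses an integer bound $s_r\in[1,d]$ on the sparsity of a correct nuisance model, and a regularity constant $L\ge1$. Both are specified in Section 4. It does not use $k$, $\nu$ or $R$. Assume $q\ge3$, and write

$$
n_r=n_{\mathcal S,r}\wedge n_{\mathcal T,r},\qquad \ell=\log(q\vee d),\qquad \Delta_r=\frac{s_r\ell}{n_r},\qquad \zeta_r=\sqrt{\frac{\ell}{n_r}}+\Delta_r .
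$$

Let $\|x\|_{(j)}$ be the $\ell_2$ norm of the $j$ entries of $x$ largest in absolute value. Let $\sigma_j(x)$ be the $\ell_2$ norm of the other entries. Each of those is at most $\|x\|_{(j)}/\sqrt j$ in absolute value, so

$$
|x^\top y|\le\|x\|_{(j)}\big(\|y\|_2+\|y\|_1/\sqrt j\big). \tag{3}
$$

Let $\mathcal U_j$ be the union, over all supports of size $j$, of a $1/2$-net of the unit sphere on that support with at most $5^j$ points. Then

$$
|\mathcal U_j|\le e^{3j\ell},\qquad \|x\|_{(j)}\le2\max_{u\in\mathcal U_j}|u^\top x|.
$$

Finally, $\mathbb B$ is the centered Euclidean ball of radius $L+1$, and $[x]_M$ is $x$ clipped to $[-M,M]$.

## 3 Method

### 3.1 Covariate shift correction along one direction

Fix a subgroup and draw $n$ independent fair bits $S_i$. Take the next unused source observation if $S_i=1$, and the next unused target observation otherwise. The triples $(S_i,Z_i,S_iY_i)$ are then i.i.d., and $\mathbb E$ denotes expectation under their law. Split them into folds $0,\dots,4$ of size $N=\lfloor n/5\rfloor$, with averages $\widehat{\mathbb E}_0,\dots,\widehat{\mathbb E}_4$. Below, $A_0,\dots,A_3$ are tuning constants.

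On fold 0, compute the pilot estimators

$$
\begin{aligned}
\tilde\gamma&\in\arg\min_{\gamma\in\mathbb B}\ \widehat{\mathbb E}_0\big[S\{B(\Phi^\top\gamma)-Y\Phi^\top\gamma\}\big]+A_0\sqrt{\ell/n}\,\|\gamma\|_1,\\
\tilde\alpha&\in\arg\min_{\alpha\in\mathbb B}\ \widehat{\mathbb E}_0\big[\log(1+e^{\Phi^\top\alpha})-(1-S)\Phi^\top\alpha\big]+A_0\sqrt{\ell/n}\,\|\alpha\|_1 .
\end{aligned}
$$

Set $\tilde m=b(\Phi^\top\tilde\gamma)$ and $\tilde h=\exp([\Phi^\top\tilde\alpha]_{L+1})$. Define two residuals and the doubly robust summand by

$$
U_m=S(Y-\tilde m),\qquad U_h=1-S-S\tilde h,\qquad \psi=X\{(1-S)\tilde m+\tilde hU_m\}.
$$

If one working model is wrong, $2\psi$ has a first-order bias for $\vartheta$. We cancel this bias along a unit vector $u$ by adding weighted residuals. Put

$$
\begin{aligned}
\Gamma_m&=S\,\dot b(\Phi^\top\tilde\gamma)\Phi, & \tau_m&=(u^\top X)\,U_h\,\dot b(\Phi^\top\tilde\gamma)\Phi,\\
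\Gamma_h&=\tilde h\Phi/(1+\tilde h), & \tau_h&=(u^\top X)\,[U_m]_{\Delta^{-1/2}}\,\tilde h\Phi .
\end{aligned}
$$

**Algorithm 1 (directional calibration).** The inputs are a unit vector $u$ and a fold index $\iota\in\{1,3\}$.

1. For $\star\in\{m,h\}$, let $w^\star\in\mathbb R^N$ be the weights on fold $\iota+1$ of least Euclidean norm that satisfy
$$
\big\|\widehat{\mathbb E}_{\iota+1}[w\Gamma_\star]-\widehat{\mathbb E}_\iota\tau_\star\big\|_{(s)}\le A_1\sqrt\Delta. \tag{4}
$$
Set $w^\star=0$ if there are no such weights.
2. Return $\hat\theta_\iota(u)=2\widehat{\mathbb E}_{\iota+1}[u^\top\psi+w^mU_m+w^hU_h]$.

With the norm used in (4), a correct model makes zero feasible in the other model's program. The two corrections therefore do not interfere.

### 3.2 Transfer between the subgroups

The first tool compares two fits, in the spirit of selection by pairwise tests (Birgé, 2006).

**Algorithm 2 (comparison).** The inputs are $\beta,\beta'\in\mathbb B$. If they are equal, return $\beta$. Otherwise put $u=(\beta-\beta')/\|\beta-\beta'\|_2$. Return ${\rm Sel}(\beta,\beta')=\beta'$ if

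$$
\frac{2\widehat{\mathbb E}_4[(1-S)\{G(X^\top\beta)-G(X^\top\beta')\}]}{\|\beta-\beta'\|_2}-\hat\theta_3(u)>A_2\zeta, \tag{5}
$$

and return ${\rm Sel}(\beta,\beta')=\beta$ otherwise.

Next fix a budget $J\in\{1,2,\dots,\infty\}$, and put $J_r=\min\{J,q,\lceil s_r\Delta_r\rceil\}$. We combine directional estimates over a net, as in robust mean estimation (see Lugosi and Mendelson, 2019).

**Algorithm 3 (transfer with budget $J$).**

1. In each subgroup, compute
$$
\hat\vartheta\in\arg\min_{a\in\mathbb R^q}\max_{u\in\mathcal U_{J_r}}|u^\top a-\hat\theta_1(u)|,\qquad \tilde\vartheta=2\widehat{\mathbb E}_2\psi .
$$
2. Given an offset $o$, minimize over $\beta\in\mathbb B$
$$
2\widehat{\mathbb E}_2[(1-S)G(X^\top\beta)]-a^\top\beta+A_3\lambda\|\beta-o\|_1 . \tag{6}
$$
Do so for $(a,\lambda)=(\hat\vartheta,\sqrt{\ell/n}+\Delta/\sqrt{J_r})$ and for $(a,\lambda)=(\tilde\vartheta,\sqrt{\ell/n})$. Apply Sel to the two solutions, and call the result $\hat\beta^{[r]}(o)$.
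3. Put $\hat o=\hat\beta^{[1]}(0)$. Using the minority data in Sel, return
$$
\hat\beta={\rm Sel}\big({\rm Sel}(\hat o,\hat\beta^{[0]}(\hat o)),\ \hat\beta^{[0]}(0)\big).
$$

For subgroup $r$, Step 1 solves at most $2(5q)^{J_r}$ convex programs of polynomial size and one linear program with as many constraints. The remaining steps solve a bounded number of convex programs. The method therefore runs in polynomial time if $J$ is bounded. It also does so for every $J$ if $s_r^2\ell=O(n_r)$ in both subgroups.

## 4 Theoretical Justification

The following assumptions are made for each subgroup. The correct model is unknown and may differ between subgroups.

**Assumption 1.** At least one of the following holds.

- **(M)** $m^*=b(\Phi^\top\bar\gamma)$, with $\|\bar\gamma\|_0\le s$, $\|\bar\gamma\|_2\le L$ and $\mathbb E_{\mathcal S}[\dot b(\Phi^\top\bar\gamma)\Phi\Phi^\top]\succeq I/L$.
- **(H)** $h^*=\exp(\Phi^\top\bar\alpha)$, with $\|\bar\alpha\|_0\le s$, $\|\bar\alpha\|_2\le L$, $|\Phi^\top\bar\alpha|\le L$ almost surely, and $\mathbb E_{\mathcal T}[\Phi\Phi^\top]\succeq I/L$.

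**Assumption 2.**

- In both populations, $m^*(Z)$ and all unit projections of $X$ and $\Phi$ have sub-Gaussian norm at most $L$. Also, $\mathbb E[e^{t(Y-m^*)}\mid Z]\le e^{L^2t^2/2}$ for all $t$.
- The derivatives $\dot g$ and $\dot b$ are $L$-Lipschitz with values in $[0,L]$, and $|g(0)|\vee|b(0)|\le L$.
- $\|\bar\beta\|_2\le L$ and $\mathbb E_{\mathcal T}[\dot g(X^\top\bar\beta)XX^\top]\succeq I/L$.

We drop the sparsity conditions that Zhou et al. place on the second nuisance model, the inverse Hessian and the calibration coefficients. We also allow a dense majority model. The regularity conditions of the two papers are not nested. We take $\Phi$ to be a sub-Gaussian vector, where they bound its entries. We also explicitly bound outcome tails, link slopes and coefficient norms.

Throughout, $A_0,\dots,A_3$ are sufficiently large, chosen in that order depending only on $L$. We assume $\Delta_0\vee\Delta_1\le c_0$ for a sufficiently small constant $c_0$. Constants $c$ and $C$ depend only on $L$ and the $A_i$, and in the lower bounds on the exponent $\kappa$ introduced below. "With high probability" means with probability at least $1-C(e^{-\ell}+n_0^{-1}+n_1^{-1})$.

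**Lemma 1.** *Under Assumptions 1 and 2, there is an event $\mathcal G$ of high probability with the following property. Let $u$ be a unit vector determined by the data outside folds $\iota$ and $\iota+1$, and let $\ell\le t\le4s\ell$. Then*

$$
\mathbb P\Big(\mathcal G\cap\big\{|\hat\theta_\iota(u)-u^\top\vartheta|>C(\sqrt{t/n}+\Delta)\big\}\Big)\le Ce^{-t}.
$$

The direction $u$ may be dense. This allows us to compare arbitrary candidates.

**Theorem 1.** *Under Assumptions 1 and 2, let $\beta,\beta'\in\mathbb B$ be determined by the data outside folds 3 and 4. With high probability,*

$$
\|{\rm Sel}(\beta,\beta')-\bar\beta\|_2\le C\min\big\{\|\beta-\bar\beta\|_2,\ \|\beta'-\bar\beta\|_2+\zeta\big\}.
$$

Unlike DetectErr in (1), the term $\zeta$ does not grow with the error of the worse candidate. Define $e_r(0)=0$ and, for $j\ge1$,

$$
e_r(j)=\sqrt{\frac{j\ell}{n_r}}+\min\Big\{\Delta_r\sqrt{1+j/J},\ \sqrt{\Delta_r}\Big\}. \tag{7}
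$$

Since $\zeta_r\le e_r(1)$, the cost of a comparison is absorbed by the cost of estimation.

**Theorem 2.** *Under Assumptions 1 and 2, let $o$ be independent of the data of subgroup $r$. With high probability,*

$$
\|\hat\beta^{[r]}(o)-\bar\beta^{[r]}\|_2\le C\min_{1\le j\le q}\big\{\sigma_j(\bar\beta^{[r]}-o)+e_r(j)\big\}.
$$

To state the main result, define

$$
\mathfrak r_J=\min\{e_0(k),\ e_1(k)+\Psi\},\qquad
\Psi=\begin{cases}e_0(R\wedge k),&\nu=0,\\[2pt] \displaystyle\max_{1\le j\le k}\min\{e_0(j),\,R^{1/\nu}j^{1/2-1/\nu}\},&\nu>0.\end{cases}
$$

**Theorem 3.** *Let*

$$
\mathcal E_r=\min_{1\le j\le q}\{\sigma_j(\bar\beta^{[r]})+e_r(j)\},\qquad \mathcal E_\delta=\min_{0\le j\le q}\{\sigma_j(\delta)+e_0(j)\}.
$$

*Under Assumptions 1 and 2, with high probability,*

$$
\|\hat\beta-\bar\beta^{[0]}\|_2\le C\min\{\mathcal E_0,\ \mathcal E_1+\mathcal E_\delta\}.
$$

*In particular, the error is at most $C(\mathfrak r_J\wedge1)$ for every $(k,\nu,R)$ for which (2) holds.*

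**Remark 1.** For comparison with Zhou et al., take $\log d\asymp\log q$, as they do.

- At $J=1$ we have $e_r(j)\le\sqrt{2j}\,\zeta_r$. Bounding the minimum in $\Psi$ by a weighted geometric mean gives $\Psi\le\sqrt{2R}\,\zeta_0^{1-\nu/2}$. Up to constants, these terms are no larger than the corresponding terms for AIMS.
- Their sparsity condition implies $s_r^2\ell=o(n_r)$. In that whole range our method runs in polynomial time and $e_r(j)\asymp\sqrt{j\ell/n_r}$. No nuisance term remains.
- Suppose $k$ and the nuisance sparsities are bounded, $\nu=0$ and $R\asymp n_0/\ell$. Their bounds then give $n_0^{-1/4}$, whereas Theorem 3 gives $\sqrt{\ell/n_0}$.

We turn to lower bounds. Let $g=b$ be the identity or the logistic link, let $\Phi=Z$, and let $n_{\mathcal S,r}=n_{\mathcal T,r}$. Let $L$ exceed a suitable absolute constant. Consider sequences with $\ell\to\infty$ and, for a fixed $\kappa>0$,

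$$
k^2\le(q-1)e^{-\kappa\ell},\qquad s_0^2\vee s_1^2\le p\,e^{-\kappa\ell}. \tag{8}
$$

Let $\mathcal P$ be the set of data laws that satisfy (2) and Assumptions 1 and 2. A statistic has *degree at most $D$* if it is a polynomial of degree at most $D$ in the auxiliary covariates $W$ of each subgroup. Its coefficients may be arbitrary measurable functions of the observed $X$ and $Y$. For $D=\infty$ there is no restriction.

**Theorem 4.** *For every $J$, there are a law $Q\in\mathcal P$ with $\bar\beta^{[0]}=0$ and a mixture $P$ of laws in $\mathcal P$, each with $\|\bar\beta^{[0]}\|_2\ge c(\mathfrak r_J\wedge1)$, such that*

$$
|\mathbb E_PF-\mathbb E_QF|\le o(1)\,\{{\rm Var}_Q(F)\}^{1/2} \tag{9}
$$

*uniformly over $F\in L^2(Q)$ of degree at most $J\ell$. Consequently:*

1. *Every estimator $\check\beta$ satisfies*
$$
\sup_{\mathcal P}\mathbb P\big\{\|\check\beta-\bar\beta^{[0]}\|_2\ge c(\mathfrak r_\infty\wedge1)\big\}\ge\tfrac12-o(1).
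$$
2. *Every estimator whose coordinates have degree at most $J\ell/2$ satisfies*
$$
\sup_{\mathcal P}\big(\mathbb E\|\check\beta-\bar\beta^{[0]}\|_2^4\big)^{1/4}\ge c(\mathfrak r_J\wedge1).
$$

Theorems 3 and 4 identify $\mathfrak r_\infty\wedge1$ as the minimax rate. For $\nu=0$ and $1\le R\le k$,

$$
\mathfrak r_\infty=\min\left\{\sqrt{\frac{k\ell}{n_0}},\ \sqrt{\frac{k\ell}{n_1}}+\frac{s_1\ell}{n_1}+\sqrt{\frac{R\ell}{n_0}}\right\}+\frac{s_0\ell}{n_0}.
$$

Theorem 4 is unconditional. Degree $J\ell$ is the customary proxy for running time $e^{O(J\ell)}$, but that correspondence is a heuristic. The next result covers all polynomial-time estimators, under a standard conjecture (see Brennan and Bresler, 2020). Algorithms may use real arithmetic and draw Gaussian and uniform variables.

**Planted biclique hypothesis.** Let $p$ and $q$ be polynomially related, and let $j=o(\sqrt q)$ and $s=o(\sqrt p)$. Consider a $q\times p$ matrix of independent fair bits, with or without a uniformly placed $j\times s$ block of ones. No randomized polynomial-time test of the two cases has error probabilities that sum to at most $2/3$ for all large $q$.

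**Theorem 5.** *In the setting of Theorem 4, let $\nu=0$ and $j=R\wedge k$. Suppose that $q\le n_0$, that $\ell=o(j\wedge s_0)$, and that $p$, $n_0$ and $n_1$ are bounded by a polynomial in $q$. Under the planted biclique hypothesis, no polynomial-time estimator satisfies, for all large $q$,*

$$
\inf_{\mathcal P}\mathbb P\Big\{\|\check\beta-\bar\beta^{[0]}\|_2\le c\,\ell^{-2}\min\big(\sqrt j\,\Delta_0,\sqrt{\Delta_0}\big)\Big\}\ge\tfrac12 .
$$

**Remark 2.** Take $q=n_0$, $p=n_1=n_0^2$, $k\asymp n_0^{0.4}$, $s_0=s_1\asymp n_0^{0.7}$ and $\nu=0$, and ignore logarithms. The minimax rate is $n_0^{-0.3}$ for every $1\le R\le k$, so similarity between the subgroups does not improve it. For $R=1$, Algorithm 3 attains this rate in polynomial time. For $R=k$, it attains $n_0^{-0.15}$ in polynomial time. Under the planted biclique hypothesis, no polynomial-time estimator has a better exponent.

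## 5 Discussion

The costs in the guarantee of Zhou et al. are of three kinds. The detection error and the sparsity conditions on additional nuisance objects can be removed in polynomial time. The additive term $s\ell/n$ is statistically necessary. Its multiplication by the square root of the model sparsity can be removed by computation, and Theorems 4 and 5 indicate that this computation is needed.

Our tuning requires bounds on $s_r$ and $L$; the theoretical thresholds of AIMS likewise depend on nuisance sparsity. The lower bounds require (8), and we do not determine the rate outside that range. We have not studied numerical performance.

## Supplementary Material

### S.1 Technical lemmas

**Lemma S.1.** *Let $\Xi\in\mathbb R^m$ with $m\le e^\ell$. Suppose that $\mathbb E|x^\top\Xi|^i\le C^i\,i!\,M^{i-2}$ for all unit $x$ and all integers $i\ge2$. With probability at least $1-2e^{-t}$, a fold average satisfies*

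$$
\|(\widehat{\mathbb E}-\mathbb E)\Xi\|_{(j)}\le C\big\{\sqrt{(j\ell+t)/n}+M(j\ell+t)/n\big\}.
$$

*The moment condition holds with $M=1$ if $|x^\top\Xi|$ is at most a product of two variables of bounded sub-Gaussian norm. It holds with a given $M\ge1$ if there is a third such factor that is also bounded by $M$.*

*Proof.* Apply Bernstein's inequality and a union bound over $\mathcal U_j$. A product $\xi$ of two such variables has $\|\xi\|_{L^i}\le Ci$. With a third factor $U$,

$$
\mathbb E|U\xi|^i\le M^{i-2}\|U\|_{L^4}^2\|\xi\|_{L^{2i}}^i .
$$

Finally use $i^i\le e^ii!$. ∎

The next lemma uses the localization by convexity of van de Geer (2008).

**Lemma S.2.** *Let $(\chi,\Xi)$ be i.i.d. over a fold, with $\chi\in[0,2]$ and $\Xi\in\mathbb R^m$ of bounded sub-Gaussian norm, $m\le e^\ell$. Let $\ddot\Upsilon$ be $L$-Lipschitz with values in $[0,L]$. Fix $j\ge1$, $o$ and $x^\circ\in\mathbb B$ such that*

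$$
\|x^\circ-o\|_0\le j,\qquad \mathbb E[\chi\ddot\Upsilon(\Xi^\top x^\circ)\Xi\Xi^\top]\succeq4\mu I
$$

*for a constant $\mu>0$. For any random vector $a$, put $F(x)=\widehat{\mathbb E}[\chi\Upsilon(\Xi^\top x)]-a^\top x$. Let $\hat x$ minimize $F(x)+\lambda\|x-o\|_1$ over $\mathbb B$.*

*Suppose that $\lambda\ge C\sqrt{\ell/n}$ and $\eta\ge0$ are deterministic, and that $\rho=\lambda\sqrt j+\eta\le c$. Outside an event of probability $2e^{-\ell}$, the condition*

$$
|\nabla F(x^\circ)^\top y|\le\tfrac14\lambda\|y\|_1+\eta\|y\|_2\quad\text{for all }y \tag{S.1}
$$

*implies $\|\hat x-x^\circ\|_2\le C\rho$ and $\lambda\|\hat x-x^\circ\|_1\le C\rho^2$.*

*Proof.* Put $\varphi_z(y)=\int_0^{|y|}(|y|-t)\{\ddot\Upsilon(z)-Lt\}_+\,dt$. This function is $L/2$-Lipschitz and vanishes at zero. It satisfies

$$
\Upsilon(z+y)-\Upsilon(z)-\dot\Upsilon(z)y\ \ge\ \varphi_z(y)\ \ge\ \ddot\Upsilon(z)y^2/2-L|y|^3/6 .
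$$

Write $f_y=\chi\varphi_{\Xi^\top x^\circ}(\Xi^\top y)$. Then $\mathbb Ef_y\ge\mu\|y\|_2^2$ whenever $\|y\|_2$ is below a small constant. Define

$$
\bar\rho=5\rho/\mu,\qquad M=\mu\bar\rho^2/\lambda,\qquad K=\{y:\|y\|_2\le\bar\rho,\ \|y\|_1\le M\},
$$

and let $T=\sup_{y\in K}|(\widehat{\mathbb E}-\mathbb E)f_y|$.

We use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The latter states that, for Rademacher signs $\varepsilon_i$, contractions $\phi_i$ vanishing at zero and a convex increasing $H$,

$$
\mathbb EH\Big(\tfrac12\sup_z\Big|\sum_i\varepsilon_i\phi_i(z_i)\Big|\Big)\le\mathbb EH\Big(\sup_z\Big|\sum_i\varepsilon_iz_i\Big|\Big).
$$

For $t>0$ we obtain

$$
\mathbb Ee^{tT}\le\mathbb E\exp\{CtM\|\widehat{\mathbb E}[\varepsilon\Xi]\|_\infty\}\le2m\,e^{Ct^2M^2/n}.
$$

Hence $T\le CM\sqrt{\ell/n}\le\mu\bar\rho^2/4$ with probability at least $1-2e^{-\ell}$.

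Moving from $x^\circ$ to $x^\circ+y$ changes the penalty by at least $\lambda\|y\|_1-2\lambda\sqrt j\|y\|_2$. For $y$ on the boundary of $K$, the objective therefore increases by at least

$$
\mu\|y\|_2^2+\tfrac34\lambda\|y\|_1-\tfrac14\mu\bar\rho^2-2\rho\bar\rho\ \ge\ \tfrac12\mu\bar\rho^2-2\rho\bar\rho>0 .
$$

Convexity gives $\hat x-x^\circ\in K$. ∎

We also use a consequence of Hölder's inequality. The Hessians $\mathbb E_{\mathcal T}[\dot g(X^\top\beta)XX^\top]$ and $\mathbb E_{\mathcal S}[\dot b(\Phi^\top\gamma)\Phi\Phi^\top]$ are $C$-Lipschitz functions of their parameters in operator norm.

### S.2 Proof of Lemma 1

Put $\epsilon=\sqrt\Delta$. Let $\star\in\{m,h\}$ index a model that satisfies Assumption 1, and let $\diamond$ index the other. Set $v=\bar\gamma-\tilde\gamma$ in case (M) and $v=\bar\alpha-\tilde\alpha$ in case (H).

*Step 1: the pilot.* In case (H), $\mathbb P(S=0\mid Z)=h^*/(1+h^*)$, so the logistic pilot model is correct. In either case, the loss of the correct pilot has a centered gradient at the true parameter, and its Hessian there is bounded below. Lemma S.1 with $j=1$ and Lemma S.2 with $\eta=0$ give, with high probability,

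$$
\|v\|_2\le C\epsilon,\qquad\|v\|_1\le C\sqrt s\,\epsilon. \tag{S.2}
$$

Given fold 0, Chebyshev's inequality bounds the averages of $(\Phi^\top v)^4$ over folds 2 and 4 by $C\|v\|_2^4$, with probability at least $1-C/n$. Let $\mathcal G$ be the intersection of these events.

From now on, condition on the data outside folds $\iota$ and $\iota+1$, and assume (S.2). Whichever model is correct, $\tilde h$ is bounded above and away from zero, and $\tilde m$ has bounded sub-Gaussian norm.

*Step 2: population identities.* The bias of the uncorrected summand is

$$
\mathfrak b=\tfrac12u^\top\vartheta-\mathbb E[u^\top\psi]=\mathbb E[(u^\top X)U_h(m^*-\tilde m)].
$$

We claim the following.

- **(a)** $U_\star=\xi+\Gamma_\star^\top v+\varrho$, with $|\varrho|\le C(\Phi^\top v)^2$. The variable $\xi$ is conditionally centered and sub-Gaussian, given $(S,Z)$ in case (M) and given $Z$ in case (H).
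- **(b)** $|\mathfrak b-\mathbb E\tau_\star^\top v|\le C\epsilon^2$.
- **(c)** $\|\mathbb E\tau_\diamond\|_2\le C\epsilon$.
- **(d)** $\Sigma=\mathbb E[\Gamma_\star\Phi^\top]\succeq cI$ and $\|\mathbb E\tau_\star\|_2\le C$.

Clipping changes $U_m$ by at most $\epsilon U_m^2$. It therefore changes $\mathbb E\tau_h$ by at most $C\epsilon$ in Euclidean norm, and can be ignored in (b) and (c). All moment bounds below follow from Hölder's inequality.

In case (M), take $\xi=S(Y-m^*)$. We have

$$
|m^*-\tilde m|\le L|\Phi^\top v|,\qquad |m^*-\tilde m-\dot b(\Phi^\top\tilde\gamma)\Phi^\top v|\le L(\Phi^\top v)^2 .
$$

The second bound gives (a) and (b). The first gives (c), because $\mathbb E[U_m\mid S,Z]=S(m^*-\tilde m)$. Lipschitz continuity of the Hessian gives (d).

In case (H), we have

$$
|h^*-\tilde h|\le C|\Phi^\top v|,\qquad|h^*-\tilde h-\tilde h\Phi^\top v|\le C(\Phi^\top v)^2 . \tag{S.3}
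$$

If $|\Phi^\top v|\le1$, the clipping in $\tilde h$ is inactive and (S.3) follows from Taylor's theorem. Otherwise it follows from the boundedness of $h^*$ and $\tilde h$. Moreover,

$$
\mathbb E[U_h\mid Z]=\frac{h^*-\tilde h}{1+h^*},\qquad\mathbb E[U_m\mid Z]=\frac{m^*-\tilde m}{1+h^*}.
$$

Take $\xi=U_h-\mathbb E[U_h\mid Z]$. Replacing $1+h^*$ by $1+\tilde h$ in the first identity costs at most $(h^*-\tilde h)^2$, so (S.3) gives (a). The first identity and (S.3) also give (c). The two identities show that $\mathfrak b=\mathbb E[(u^\top X)U_m(h^*-\tilde h)]$, which gives (b). The lower bound on $\tilde h$ gives (d).

*Step 3: the weights.* Put $w^\circ=\Phi^\top\Sigma^{-1}\mathbb E\tau_\star$. By (d), $w^\circ$ has bounded sub-Gaussian norm, and $\mathbb E[w^\circ\Gamma_\star]=\mathbb E\tau_\star$.

Apply Lemma S.1 with $j=s$ to $\tau_m$ and $\tau_h$ on fold $\iota$, and to $w^\circ\Gamma_\star$ on fold $\iota+1$. For $\tau_h$, take $M=1/\epsilon$. Since $t\le4s\ell$, all three deviations are at most $C\epsilon$ in the norm $\|\cdot\|_{(s)}$. Writing $\widehat{\mathbb E}=\widehat{\mathbb E}_{\iota+1}$, the same lemma gives

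$$
\widehat{\mathbb E}(w^\circ)^2\le C,\qquad|(\widehat{\mathbb E}-\mathbb E)u^\top\psi|\le C\sqrt{t/n}.
$$

These bounds fail with probability at most $Ce^{-t}$, and their constants do not depend on $A_1$.

For large $A_1$, (c) shows that zero is feasible in program $\diamond$. Hence $w^\diamond=0$. Also, $w^\circ$ is feasible in program $\star$. Hence $w=w^\star$ satisfies

$$
\widehat{\mathbb E}w^2\le C,\qquad\|\widehat{\mathbb E}[w\Gamma_\star]-\mathbb E\tau_\star\|_{(s)}\le C\epsilon .
$$

*Step 4: the error.* By (a),

$$
\tfrac12\{\hat\theta_\iota(u)-u^\top\vartheta\}=(\widehat{\mathbb E}-\mathbb E)u^\top\psi+\widehat{\mathbb E}[w\xi]+\{\widehat{\mathbb E}[w\Gamma_\star]-\mathbb E\tau_\star\}^\top v+\widehat{\mathbb E}[w\varrho]+\{\mathbb E\tau_\star^\top v-\mathfrak b\}.
$$

The first term was bounded in Step 3. The weights $w^m$ depend on fold $\iota+1$ only through $(S_i,Z_i)$, and the weights $w^h$ only through $Z_i$. Condition on those variables and on fold $\iota$. The second term is then at most $C(t\,\widehat{\mathbb E}w^2/n)^{1/2}$ in absolute value, with probability at least $1-2e^{-t}$.

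The third term is $O(\epsilon^2)$ by (3) and (S.2). The fourth is $O(\epsilon^2)$ on $\mathcal G$, by the Cauchy–Schwarz inequality. The fifth is $O(\epsilon^2)$ by (b). ∎

### S.3 Proof of Theorem 1

The Hessian of $\mathcal R$ is bounded above everywhere, and bounded below in a fixed neighborhood of $\bar\beta$. Convexity and the boundedness of $\mathbb B$ then give

$$
c\|x-\bar\beta\|_2^2\le\mathcal R(x)-\mathcal R(\bar\beta)\le C\|x-\bar\beta\|_2^2\qquad(x\in\mathbb B). \tag{S.4}
$$

We also have

$$
|G(X^\top\beta)-G(X^\top\beta')|\le L\|\beta-\beta'\|_2\,|u^\top X|\,(1+|X^\top\beta|+|X^\top\beta'|).
$$

Apply Lemma S.1 and Lemma 1 with $t=\ell$. With high probability, the left side of (5) is within $A_2\zeta$ of $\{\mathcal R(\beta)-\mathcal R(\beta')\}/\|\beta-\beta'\|_2$.

Write $x=\|\beta-\bar\beta\|_2$ and $x'=\|\beta'-\bar\beta\|_2$. If $\beta'$ is returned, then $\mathcal R(\beta')<\mathcal R(\beta)$, so $x'\le Cx$ by (S.4). If $\beta$ is returned, then $cx^2\le Cx'^2+2A_2\zeta(x+x')$, so $x\le C(x'+\zeta)$. The claim follows in both cases. ∎

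### S.4 Proof of Theorem 2

Note that $J_r\le s$ and $J_r\ell/n\le\Delta^2+\ell/n$. Apply Lemma 1 with $t=4J_r\ell$, and take a union bound over $\mathcal U_{J_r}$. Comparing $\hat\vartheta$ with $\vartheta$ in Step 1 of Algorithm 3 gives

$$
\|\hat\vartheta-\vartheta\|_{(J_r)}\le4\max_{u\in\mathcal U_{J_r}}|\hat\theta_1(u)-u^\top\vartheta|\le C(\sqrt{J_r\ell/n}+\Delta).
$$

For $\tilde\vartheta$, claims (b) and (d) give $|\mathfrak b|\le C\sqrt\Delta$ for every unit $u$. Its bias given fold 0 thus has Euclidean norm at most $C\sqrt\Delta$. By Lemma S.1, its centered part has maximum norm at most $C\sqrt{\ell/n}$.

Using (3) for $\hat\vartheta$, we conclude that both pairs $(a,\lambda)$ in (6) satisfy

$$
|(a-\vartheta)^\top y|\le C(\lambda\|y\|_1+\eta_a\|y\|_2)\quad\text{for all }y,\qquad \eta_{\hat\vartheta}=\Delta,\quad\eta_{\tilde\vartheta}=\sqrt\Delta. \tag{S.5}
$$

Condition on $o$, and let $j$ attain the minimum in the theorem. Let $\beta^\circ-o$ be a best $j$-sparse approximation of $\bar\beta-o$, and put $\sigma=\|\beta^\circ-\bar\beta\|_2$. We show that the solution of (6) has error at most $C(\sigma+\lambda\sqrt j+\eta_a)$.

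If the sum in parentheses exceeds a small constant, this holds because $\mathbb B$ is bounded. Otherwise $\beta^\circ\in\mathbb B$, and the Hessian at $\beta^\circ$ is bounded below. The gradient of the smooth part of (6) at $\beta^\circ$ is

$$
2(\widehat{\mathbb E}_2-\mathbb E)[(1-S)Xg(X^\top\beta^\circ)]+\mathbb E_{\mathcal T}[X\{g(X^\top\beta^\circ)-g(X^\top\bar\beta)\}]+(\vartheta-a).
$$

With high probability, the first term has maximum norm at most $C\sqrt{\ell/n}$. The second has Euclidean norm at most $C\sigma$. Together with (S.5), this verifies (S.1) with penalty $A_3\lambda$ and $\eta=C(\sigma+\eta_a)$. Lemma S.2 gives the asserted error.

Finally, $\Delta\sqrt{j/J_r}$ is at most $\Delta\sqrt{j/J}$, $\Delta$ or $\sqrt{j\ell/n}$, according as $J_r$ equals $J$, $q$ or $\lceil s\Delta\rceil$. The better of the two solutions therefore has error at most $C\{\sigma+e_r(j)\}$. Theorem 1 and $\zeta_r\le e_r(j)$ complete the proof. ∎

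### S.5 Proof of Theorem 3

Theorem 2 gives $\|\hat o-\bar\beta^{[1]}\|_2\le C\mathcal E_1$. Hence, for every $j\ge0$,

$$
\sigma_j(\bar\beta^{[0]}-\hat o)\le\sigma_j(\delta)+C\mathcal E_1. \tag{S.6}
$$

Every minority comparison involves two of five vectors: $\hat o$ and the four solutions of (6). None of them uses minority folds 3 and 4. We may therefore apply Theorem 1 to all pairs at once, which gives

$$
\|\hat\beta-\bar\beta^{[0]}\|_2\le C\min\big\{\|\hat o-\bar\beta^{[0]}\|_2,\ \|\hat\beta^{[0]}(\hat o)-\bar\beta^{[0]}\|_2+\zeta_0,\ \|\hat\beta^{[0]}(0)-\bar\beta^{[0]}\|_2+\zeta_0\big\}.
$$

By Theorem 2, the last entry is at most $C\mathcal E_0$. By (S.6), the first is at most $\sigma_0(\delta)+C\mathcal E_1$. By Theorem 2 and (S.6), the second is at most $C\{\mathcal E_1+\sigma_j(\delta)+e_0(j)\}$ for every $j\ge1$. This proves the first claim.

Under (2), $\mathcal E_0\le e_0(k)$, so we may assume $\Psi<e_0(k)$. We find $j<k$ with $e_0(j)\le\Psi$ and $\sigma_j(\delta)\le\Psi$.

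- For $\nu=0$, take $j=R$.
- For $\nu>0$, put $t_j=R^{1/\nu}j^{1/2-1/\nu}$ and $t_0=\infty$. Take the largest $j\le k$ with $e_0(j)\le t_j$. Then $e_0(j)\le\Psi$, so $j<k$, and $t_{j+1}\le\Psi$. Entries of $\delta$ beyond the $j$ largest are at most $\{R/(j+1)\}^{1/\nu}$ in absolute value. Thus
$$
\sigma_j(\delta)^2\le R\{R/(j+1)\}^{(2-\nu)/\nu}=t_{j+1}^2.
$$

It follows that $\mathcal E_\delta\le2\Psi$. Also, $\bar\beta^{[1]}$ is within $\Psi$ of a $2k$-sparse vector, so $\mathcal E_1\le\Psi+\sqrt2\,e_1(k)$. The error is always at most $2L+1$, which gives the second claim. ∎

### S.6 Proof of Theorem 4

**The reference law.** Under $Q$, all covariates other than the intercept are independent $N(0,1)$ variables in both populations. The outcome is independent of them. It is $N(0,1)$ for the identity link and Bernoulli$(1/2)$ for the logistic link. Write $Y^\circ=Y$ in the first case and $Y^\circ=2Y-1$ in the second.

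Fix one subgroup and $j\le k$. Let $\mathcal V$ consist of the vectors in $\mathbb R^q$ with $j$ nonintercept entries equal to $j^{-1/2}$ and all other entries zero. For $u,u'\in\mathcal V$, write $H'=j\,u^\top u'$ for the overlap of their supports. Let $D=\lfloor J\ell\rfloor$, and let $\Pi$ be the projection in $L^2(Q)$ onto statistics of degree at most $D$.

**Claim.** *If $\rho\le c\{e_r(j)\wedge1\}$, then for each $u\in\mathcal V$ there is a mixture of laws that satisfy Assumptions 1 and 2 and have $\bar\beta=\rho u$. The likelihood ratios $\Lambda_u\in L^2(Q)$ of these mixtures obey*

$$
|\langle\Pi\Lambda_u,\Pi\Lambda_{u'}\rangle|\le\{1+o(1)\}\,e^{\kappa\ell H'/4}. \tag{S.7}
$$

By (7), one of three cases holds:

- **(A)** $\rho\le3c\sqrt{j\ell/n}$.
- **(B)** $\rho\le3c\Delta$.
- **(C)** $\rho\le3c\sqrt\Delta\min\{\sqrt{\Delta j/J},1\}$, with $J<\infty$ and $j\le s$.

We may require $j\le s$ in (C), because otherwise (A) applies.

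*Case (A).* Keep the covariate laws of $Q$. Given $Z$, let $Y$ be $N(\rho u^\top X,1-\rho^2)$ or Bernoulli$\{g(\rho u^\top X)\}$, according to the link. Then (H) holds with $\bar\alpha=0$, Assumption 2 holds, and $\bar\beta=\rho u$. Since $\Lambda_u$ does not involve $W$, we have $\Pi\Lambda_u=\Lambda_u$.

The marginal law of $Y$ is unchanged. The likelihood ratio $f(u^\top X,Y)$ of one source observation therefore has conditional mean one given $Y$ under $Q$. Its second moment is $(1-\rho^2)^{-1}$ or $1+\mathbb E\tanh^2(\rho u^\top X/2)$, and both are at most $1+2\rho^2$.

For standard jointly normal $T,T'$ with correlation $\omega\in[0,1]$, the Hermite expansion gives $0\le{\rm Cov}\{\varphi(T),\varphi(T')\}\le\omega\,{\rm Var}\,\varphi(T)$. Applying this given $Y$ yields

$$
1\le\langle\Lambda_u,\Lambda_{u'}\rangle\le(1+2\rho^2H'/j)^n\le e^{18c^2\ell H'} .
$$

This implies (S.7) for small $c$.

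*The construction for (B) and (C).* Let $v\in\mathbb R^p$ have $s$ entries equal to $s^{-1/2}$ and all others zero. For small $\eta_1,\eta_2\ge0$, draw $X$ and the source outcomes as under $Q$, and set

$$
W\mid X,Y\sim N(\eta_1Y^\circ v,I)\ \text{ in the source},\qquad W\mid X\sim N\{\eta_2(u^\top X)v,I\}\ \text{ in the target}. \tag{S.8}
$$

The target uses the source conditional law of $Y$ given $Z$. Bayes' rule gives $m^*=g(\gamma_*v^\top W)$, where $\gamma_*=\eta_1/(1+\eta_1^2)$ for the identity link and $\gamma_*=2\eta_1$ for the logistic link. The covariates are sub-Gaussian with well-conditioned second moments, and $\dot g$ is bounded below on compact sets. Hence (M) holds.

We next identify $\bar\beta$. Put $T=u^\top X$, and let $T'$ be an independent standard normal variable. At $\beta=\rho u$, the intercept equation holds because $g-g(0)$ is odd. The other equations orthogonal to $u$ hold by independence. By Gaussian integration by parts, the equation along $u$ is

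$$
\mathbb E[Tg(\rho T)]=\rho\,\mathbb E\dot g(\rho T)=\gamma_*\eta_2\,\mathbb E\dot g\{\gamma_*(\eta_2T+T')\}.
$$

The left side is continuous and strictly increasing in $\rho$. For bounded parameters, both expectations of $\dot g$ lie between positive constants. Thus

$$
\bar\beta=\rho(\eta_1,\eta_2)\,u,\qquad \rho(\eta_1,\eta_2)\asymp\eta_1\eta_2, \tag{S.9}
$$

with $\rho(\cdot,\cdot)$ continuous. In particular, Assumption 2 holds.

Choose a small constant $c_1$, and set $\eta_1^2=c_1\Delta$. If $c$ is small relative to $c_1$, the intermediate value theorem gives an $\eta_2$ that produces the required $\rho$, with

$$
\eta_2^2\le c_1\Delta\ \text{ in case (B)},\qquad\eta_2^2\le c_1\min\{\Delta j/J,1\}\ \text{ in case (C)}.
$$

We mix over a uniform choice of $v$. Let $v'$ be an independent copy and put $H=s\,v^\top v'$. By (8),

$$
\mathbb P(H\ge h)\le\binom sh(s/p)^h\le e^{-\kappa\ell h}. \tag{S.10}
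$$

Given $X$ and $Y$, (S.8) shifts the mean of a standard Gaussian matrix. Its likelihood ratio is in $L^2(Q)$, since $\eta_1^2\vee\eta_2^2<1/2$. For two mean shifts $M$ and $M'$, the Hermite components of degree $i$ of the likelihood ratios have inner product $\langle M,M'\rangle^i/i!$. Write $\exp_D(x)=\sum_{i\le D}x^i/i!$ and $\xi_i=(u^\top X_i)(u'^\top X_i)$. Then

$$
\langle\Pi\Lambda_u,\Pi\Lambda_{u'}\rangle=\mathbb E\exp_D(x),\qquad x=\frac Hs\Big\{\eta_1^2\sum_{\rm source}(Y_i^\circ)^2+\eta_2^2\sum_{\rm target}\xi_i\Big\}.
$$

If $H=0$, then $\exp_D(x)=1$. By (S.10), the bound (S.7) will follow once we show, for $H\ge1$, that

$$
\mathbb E[\exp_D(|x|)\mid H]\le2e^{\kappa\ell(H+H')/4}. \tag{S.11}
$$

*Case (B).* For $0\le t\le1/4$, both $\mathbb Ee^{t(Y^\circ)^2}$ and $\mathbb Ee^{t|\xi_i|}$ are at most $e^{2t}$. Hence $\mathbb E[e^{|x|}\mid H]\le e^{4c_1\ell H}$, which gives (S.11).

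*Case (C).* We have $|x|\le x_1+x_2+x_3$, where

$$
x_1=\frac{H\eta_1^2}{s}\sum_i(Y_i^\circ)^2,\qquad x_2=\frac{n\eta_2^2HH'}{sj},\qquad x_3=\frac{H\eta_2^2}{s}\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|.
$$

The function $\exp_D$ is submultiplicative on $[0,\infty)$, and $x_1$ and $x_3$ are independent given $H$. We can therefore treat the three terms separately.

First, $\mathbb E[e^{x_1}\mid H]\le e^{2c_1\ell H}$, as in case (B).

Second, $i!\le D^i$ for $i\le D$, so $\exp_D(z)\le\sum_i(Dz)^i/(i!)^2\le e^{2\sqrt{Dz}}$. Since $x_2\le c_1\ell HH'/J$,

$$
\exp_D(x_2)\le e^{\sqrt{c_1}\,\ell(H+H')}.
$$

Third, the $\xi_i$ are sub-exponential. For $0<t\le1$ this gives $\mathbb E[e^{tx_3}\mid H]\le2e^{t^2y}$, where

$$
y=Cn\eta_2^4H^2/s^2\le Cc_1^2\ell H^2/J .
$$

The last step uses $j\le s$. Now use $\exp_D(z)\le t^{-D}e^{tz}$ with $t=\min\{1,\sqrt{D/y}\}$. The resulting bound on the conditional mean is $2e^y$ if $y\le D$, and $2(e\sqrt{y/D})^D$ otherwise. Both are at most $2e^{\sqrt{Dy}}$, so

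$$
\mathbb E[\exp_D(x_3)\mid H]\le2e^{Cc_1\ell H}.
$$

For small $c_1$, the three bounds give (S.11). This proves the claim.

**Combining the subgroups.** Let $u$ be uniform on $\mathcal V$, and let the subgroups be independent given $u$. Consider two mixtures.

1. Take $j=k$ and $\rho=c\{e_0(k)\wedge e_1(k)\wedge1\}$. Apply the claim to both subgroups with the same $u$. Then $\delta=0$.
2. If $\Psi>0$, take the $j$ that defines $\Psi$, and $\rho=c(\Psi\wedge1)$. Apply the claim to the minority, and leave the majority under $Q$. Then $\sum_i|\delta_i|^\nu=\rho^\nu j^{1-\nu/2}\le R$.

Both mixtures are supported on $\mathcal P$. Since $\mathfrak r_J\le\{e_0(k)\wedge e_1(k)\}+\Psi$, one of them has $\rho\ge c(\mathfrak r_J\wedge1)/2$. Call it $P$, and let $\Lambda$ be its likelihood ratio.

The projection for the full data, again written $\Pi$, is the tensor product of the two subgroup projections. As in (S.10), independent $u,u'$ satisfy $\mathbb P(H'\ge h)\le e^{-\kappa\ell h}$. Hence (S.7) gives

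$$
\|\Pi\Lambda\|^2\le\{1+o(1)\}\,\mathbb Ee^{\kappa\ell H'/2}=1+o(1).
$$

Since $\langle\Pi\Lambda,1\rangle=1$, we have $\|\Pi\Lambda-1\|=o(1)$. The Cauchy–Schwarz inequality gives (9).

For statement 1, take $J=\infty$, and let $F$ indicate that $\|\check\beta\|_2\ge\rho/2$. The probabilities of an error of at least $\rho/2$ under $P$ and under $Q$ then sum to at least $1-o(1)$.

For statement 2, let $\omega$ be the supremum in question, which we may assume finite. Take $F=\|\check\beta\|_2^2$. By (9), $\mathbb E_PF\le2\omega^2$ for large $\ell$. The triangle inequality gives $\rho\le(1+\sqrt2)\,\omega$. ∎

### S.7 Proof of Theorem 5

Write $n=n_0$ and $s=s_0$. From an estimator with the stated accuracy, we build a test for a planted $(j+1)\times s$ block. By (8), the hypothesis covers these sizes.

*Step 1: Gaussian entries.* Let $\varphi$ be the standard normal density, and put $\theta=1/(5\sqrt\ell)$. Replace each one in the matrix by a draw from $N(\theta,1)$. Replace each zero by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-\theta)\}_+$, obtained by rejection sampling.

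The expression in braces is negative only for $x>(\log2)/\theta$. The image of a fair bit is therefore within $e^{-3\ell}$ of $N(0,1)$ in total variation. There are at most $e^{2\ell}$ entries. Up to total variation $o(1)$, the new matrix has independent normal entries of variance one, with mean $\theta$ on the block and zero elsewhere.

*Step 2: a data set for each row.* Let $a^\top$ be one row of the new matrix, and let $A$ consist of the other $q-1$ rows. Draw the majority data, all risk factors and the minority source outcomes from $Q$. Let $y\in\mathbb R^n$ collect the minority values of $Y^\circ$. Let $\mathbb X\in\mathbb R^{n\times(q-1)}$ collect the nonintercept risk factors of the minority target sample.

For a small constant $c_1$, put

$$
t_1=c_1n^{-1/2},\qquad t_2=c_1\min\{n^{-1/2},(\theta\sqrt{sj})^{-1}\}.
$$

With independent standard Gaussian $n\times p$ matrices $\Omega_1$ and $\Omega_2$, define the minority auxiliary covariates by

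$$
\mathbb W_{\mathcal S}=t_1ya^\top+(I-t_1^2yy^\top)^{1/2}\Omega_1,\qquad
\mathbb W_{\mathcal T}=t_2\mathbb XA+(I-t_2^2\mathbb X\mathbb X^\top)^{1/2}\Omega_2 .
$$

Since $q\le n$, both $\|y\|_2$ and $\|\mathbb X\|_{\rm op}$ are at most $3\sqrt n$ with probability $1-o(1)$. The square roots then exist. If they do not, skip this row.

Suppose the chosen row meets the planted block. Given $y$ and $\mathbb X$, the columns of both matrices are independent Gaussian vectors with identity covariance. Up to total variation $o(1)$, the data therefore follow (S.8), with

$$
\eta_1=t_1\theta\sqrt s,\qquad\eta_2=t_2\theta\sqrt{sj}.
$$

Here $u$ is supported on the other $j$ planted rows, and $v$ on the planted columns. This law lies in $\mathcal P$. By (S.9), $\bar\beta^{[0]}=\rho u$ with

$$
\rho\ge c'\ell^{-2}\min(\sqrt j\,\Delta_0,\sqrt{\Delta_0}).
$$

*Step 3: the test.* Run the estimator on each data set. Select the $j$ rows of $A$ that correspond to its largest nonintercept coordinates. Declare a block if, for some data set, at least $s$ columns of the original matrix have ones in at least $0.9j$ of the selected rows. This takes polynomial time.

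Suppose a block is present, and fix one of its rows. If the constant in the theorem is at most $c'/10$, the estimator has error at most $\rho/10$ on that data set, with probability at least $1/2-o(1)$. Each missed planted row can be paired with a wrongly selected row. Each pair contributes at least $\rho^2/(2j)$ to the squared error. Thus at most $j/50$ rows are missed, and the test declares a block.

If no block is present, a declaration requires a $j\times s$ submatrix in which at least $90\%$ of the entries are ones. By Hoeffding's inequality and a union bound, this has probability at most $\exp\{(j+s)\ell-0.32js\}=o(1)$.

The error probabilities sum to at most $1/2+o(1)$, which contradicts the hypothesis. ∎
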